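# Gradients versus Samples in Generalized Linear Min-Max Optimization: A Near-Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex-concave finite sums in which each term depends on one linear form per player and has a bounded, Lipschitz-continuous Hessian. An algorithm may compute $T$ exact gradients of the sum and inspect $S$ terms, which it may then re-evaluate freely. We give a sub-sampled secant method that, with high probability, attains a gap of
$$\tilde O\!\left(\frac{LR^2}{T^{3/2}\sqrt{T+S}}\right).$$
Here $R$ bounds the initial distance to a saddle point, and $L$ is the average over the terms of the Hessian bound plus $R$ times the Hessian Lipschitz constant. The guarantee is independent of the dimension and of the number of terms. Up to logarithms, it improves by a factor of at least $\sqrt T$ on the rate obtained by controlling the sampling error in operator norm. For $S\le 2^T$, we prove a lower bound that matches it up to logarithms and holds for all randomized algorithms in this model, even on quadratic problems. We also show that the improvement is impossible for finite sums with unstructured terms.

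## 1 Introduction

We consider the problem of finding a global saddle point of
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}\ f(x,y)=\frac1N\sum_{i=1}^N f_i(x,y),\qquad f_i(x,y)=\varphi_i(a_i^\top x,\ b_i^\top y),\tag{1.1}$$
where each $\varphi_i:\mathbb R^2\to\mathbb R$ is convex in its first argument and concave in its second. A gradient of $f$ costs one pass over the data, and a Hessian costs considerably more.

Lin, Mertikopoulos and Jordan [2022] proposed a sub-sampled Newton method for Eq. (1.1). It combines exact gradients with Hessians estimated from a random set of terms, and it reaches a gap of $\epsilon$ in $O(\epsilon^{-2/3})$ iterations. Its sample size is chosen to make the Hessian error small in operator norm. The 2026 revision of their paper observes that the known lower bounds do not settle optimality for such inexact methods.

Other guarantees also measure the error in operator norm. With Jacobian error $\delta$ and a $\rho$-Lipschitz Jacobian, Agafonov et al. [2024] obtain the rate $O(\delta R^2/T+\rho R^3/T^{3/2})$. Methods based on similarity keep the sampled terms and use their average as a nonlinear model of $f$ [Beznosikov et al., 2021, Kovalev et al., 2022]. This removes the second summand, and the remaining dependence on $\delta$ is optimal under similarity alone. A sample of $S$ terms gives $\delta\approx L/\sqrt S$, and hence a rate of about $LR^2/(T\sqrt S)$. With exact Hessians and no finite-sum structure, the optimal rate is now known to be $T^{-5/2}$ up to logarithms [Jiang and Yoon, 2026, Zhang et al., 2026, Li et al., 2026].

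These iteration bounds make no use of the fact that every term in Eq. (1.1) has a Hessian of rank at most two. This leads to the following question:

> *What accuracy can be reached for Eq. (1.1) with $T$ exact gradients and $S$ inspected terms?*

We answer it, up to logarithms, for terms with bounded and Lipschitz Hessians. We count distinct inspected terms and do not charge for re-evaluating them. A gap of $\epsilon$ is attainable when
$$T^3\,(T+S)\ \gtrsim\ (LR^2/\epsilon)^2,\tag{1.2}$$
and for $S\le2^T$ this is also necessary in the worst case over the dimension. The operator-norm approach requires $T^2S\gtrsim(LR^2/\epsilon)^2$. For example, with $L$ and $R$ fixed, a sample of $\epsilon^{-1}$ terms brings the gradient count down to about $\epsilon^{-1/3}$ instead of $\epsilon^{-1/2}$. Eq. (1.2) also shows that a sample improves the worst-case rate only once it contains more terms than there are gradient evaluations.

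The upper bound rests on the fact that the sampling error is of order $L/\sqrt S$ in *Frobenius* norm. At a given point it therefore exceeds $L/\sqrt{ST}$ in only $O(T)$ orthogonal directions, and exact gradients can repair these as the algorithm meets them. The repairs stay valid because the iterates follow a short path that does not depend on the sample.

For the lower bound, the sample gives the algorithm a noisy view of an entire random matrix. We show that its smallest singular value remains unpredictable despite this side information.

Several ingredients come from earlier work.

- The outer iteration is anchored as in Halpern [1967], and its analysis follows Sabach and Shtern [2017]. Jiang and Yoon [2026] also study anchored proximal steps of varying size.
- The matrix update is a block version of Powell's symmetric Broyden update [Schnabel, 1983]. Charging rejected steps to a Frobenius potential is related to Broyden et al. [1973] and Jiang and Mokhtari [2024].
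- For minimization, Liu et al. [2023] exploit decay of the Hessian spectrum, and Hendrikx et al. [2020] prove uniform concentration of sampled Hessians of linear models.
- The lower bound builds on the random-matrix argument of Braverman et al. [2020], whose algorithms have no side information.

**Notation and Organization.** We write $z=(x,y)$, and $\|\cdot\|$ denotes the Euclidean or operator norm. For matrices, $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_2$ is the Frobenius norm, and $B^+$ is the pseudoinverse. The letters $C$ and $c$ denote positive absolute constants. Section 2 describes the model. Section 3 analyzes a conceptual path, and Section 4 shows how to follow it using a sample. Section 5 proves the lower bounds.

## 2 Preliminaries

After rescaling $\varphi_i$, we may assume $\|a_i\|=\|b_i\|=1$. Then $f_i(z)=\varphi_i(D_i^\top z)$, where $D_i=\mathrm{diag}(a_i,b_i)\in\mathbb R^{(m+n)\times2}$ has orthonormal columns.

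**Assumption 2.1** *Each $f_i$ is convex-concave, and $f$ has a global saddle point $z^\star$ with $\|z_0-z^\star\|\le R$.*

**Assumption 2.2** *Each $f_i$ satisfies $\|\nabla^2f_i(z)\|\le B_i$ and $\|\nabla^2f_i(z)-\nabla^2f_i(z')\|\le\rho_i\|z-z'\|$ for all $z,z'$. Positive numbers $L_i\ge B_i+\rho_iR$ are given, and $L=\frac1N\sum_iL_i$.*

**Definition 2.3** *A $(T,S)$-algorithm is given $z_0$, $R$ and $L_1,\dots,L_N$. It may evaluate $\nabla f$ at $T$ points and inspect $S$ terms. Inspecting term $i$ reveals $(a_i,b_i,\varphi_i)$. All choices may be adaptive and randomized, and the algorithm has no other access to the data.*

The sub-sampled Newton method with uniform sampling is such an algorithm, with $S$ equal to its total sample size.

Let $J=\mathrm{diag}(I_m,-I_n)$ and $F=J\nabla f$. Under Assumption 2.1, $F$ is monotone and $F(z^\star)=0$. We measure accuracy by $\|F(z)\|$ and by the gap function of Lin et al. [2022]. Convexity-concavity gives
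$$\mathrm{GAP}(z):=f(x,y^\star)-f(x^\star,y)\le\langle F(z),z-z^\star\rangle.\tag{2.1}$$

We use the following standard facts [Bauschke and Combettes, 2017].

**Lemma 2.4** *Let $F$ be continuous and monotone, and let $\lambda>0$. For every $v$, the equation $F(p)+\lambda(p-v)=0$ has a unique solution $p$. The map $v\mapsto p$ is nonexpansive, and $\lambda\|z-p\|\le\|F(z)+\lambda(z-v)\|$ for all $z$.*

## 3 Conceptual Algorithm and Convergence Analysis

This section describes the path that our method will follow. It is conceptual because each step solves a nonlinear equation in $F$ exactly.

### 3.1 Algorithmic scheme

Fix $\delta>0$ and $q\in\{1,2\}$, and set
$$\lambda_k=\delta k^{-1/q},\qquad\beta_k=\frac3{k+2},\qquad\mu_k=\lambda_k\beta_k .$$
Starting from $p_0=z_0$, define $p_k$ for $k\ge1$ by
$$F(p_k)+\lambda_k\big(p_k-\beta_kz_0-(1-\beta_k)p_{k-1}\big)=0.\tag{3.1}$$

### 3.2 Convergence analysis

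**Theorem 3.1** *Under Assumption 2.1, for all $k\ge1$,*
$$\|p_k-z^\star\|\le R,\qquad\|p_k-p_{k-1}\|\le\frac{12R}{k+1},\qquad\|F(p_k)\|\le\frac{18\lambda_kR}{k}.$$
*Moreover, $r_k:=\|F(p_{k-1})+\mu_k(p_{k-1}-z_0)\|/\lambda_k$ satisfies $r_k\le12R/(k+1)$ for $k\ge2$.*

**Remark 3.2** The path has length $O(R)$ between steps $k$ and $2k$. This limits how much the Hessian error can change along it.

**Proof of Theorem 3.1.** The map in Lemma 2.4 fixes $z^\star$, so the first bound follows by induction. In particular $\|p_k-z_0\|\le2R$, which gives the second bound for $k=1$.

Lemma 2.4 also gives $\|p_k-p_{k-1}\|\le r_k$. Rewrite Eq. (3.1) as
$$F(p_k)+\mu_k(p_k-z_0)=-(1-\beta_k)\lambda_k(p_k-p_{k-1}).\tag{3.2}$$
It follows that $\lambda_{k+1}r_{k+1}\le(1-\beta_k)\lambda_kr_k+2R(\mu_k-\mu_{k+1})$. Since $\lambda_k/\lambda_{k+1}\le(k+1)/k$, we have
$$\frac{\mu_k-\mu_{k+1}}{\lambda_{k+1}}\le\frac{3(k+1)}{k(k+2)}-\frac3{k+3}\le\frac6{k(k+2)},\qquad\text{so}\qquad r_{k+1}\le\frac{(k^2-1)r_k+12R}{k(k+2)}.$$
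Thus $r_2\le4R$, and $r_k\le12R/(k+1)$ by induction. The bound on $F(p_k)$ now follows from Eq. (3.2). ∎

## 4 Inexact Algorithm and Convergence Analysis

We now follow the path using gradients of $f$ and a known surrogate $g$. In Section 4.3, $g$ will be a sample average. Write $e=f-g$ and $H_k=\nabla^2e(p_k)$, and let $\mathcal B_k$ be the ball of radius $200R/k$ about $p_k$.

**Condition 4.1** *The function $g$ is convex-concave and twice continuously differentiable, with $\|\nabla^2g\|\le L$. In addition,*
$$\|\nabla^2e(z)\|_q\le\delta\quad\text{whenever }\|z-z_0\|\le4R,\tag{4.1}$$
$$\|\nabla^2e(z)-H_k\|_q\le\frac{\delta}{160k}\quad\text{for }z\in\mathcal B_k,\ 1\le k\le K.\tag{4.2}$$

### 4.1 Algorithmic scheme

The method maintains a symmetric estimate $M$ of $\nabla^2e$. For distinct points $z,z'$, put
$$h=\|z'-z\|,\qquad u=(z'-z)/h,\qquad s=(\nabla e(z')-\nabla e(z))/h.$$
We call $\|s-Mu\|$ the *secant error* of the pair.

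The routine $\mathrm{Repair}(z,z')$ chooses a unit vector $v\perp u$ with $s-Mu\in\mathrm{span}(u,v)$ and computes $s'=(\nabla e(z+hv)-\nabla e(z))/h$. With $U=[u\ v]$ and $P=I-UU^\top$, it performs the update
$$M\leftarrow M+\mathcal T([s\ s']-MU),\qquad\mathcal T(Z)=PZU^\top+UZ^\top P+\tfrac12U(U^\top Z+Z^\top U)U^\top.$$
This takes at most three gradients of $f$.

**Algorithm 1** Secant-MinMax$(z_0,R,L,g,q,\delta,K)$

**Initialization:** Find $w$ with $\|F(z_0)+J(\nabla g(w)-\nabla g(z_0))+\delta(w-z_0)\|\le\delta R$.

**for** $k=1,\dots,K$ **do**

- **STEP 1:** If $k\in\{1,2,4,8,\dots\}$, set $M=0$. Define $F_k(z)=F(z)+\lambda_k(z-\beta_kz_0-(1-\beta_k)z_{k-1})$.
- **STEP 2:** If $\|F_k(w)\|\le\lambda_kR/K^2$, set $z_k=w$ and end stage $k$.
- **STEP 3:** Define the model
$$\Psi(z)=F_k(w)+\lambda_k(z-w)+J\big(\nabla g(z)-\nabla g(w)+M(z-w)\big).$$
Let $\ell=\lambda_k+L+\|M\|$ and $\alpha=\lambda_k/(2\ell^2)$. Starting from $\zeta_0=w$, iterate $\zeta_{j+1}=\zeta_j-\alpha\Psi(\zeta_j)$ until one of the following holds:
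  - (i) $\langle\Psi(\zeta_{j+1})-\Psi(\zeta_j),\zeta_{j+1}-\zeta_j\rangle<\frac{\lambda_k}2\|\zeta_{j+1}-\zeta_j\|^2$;
  - (ii) $\|\Psi(\zeta_{j+1})\|\le\frac14\|F_k(w)\|$.
- **STEP 4:** If (i) holds, call $\mathrm{Repair}(\zeta_j,\zeta_{j+1})$. Otherwise, if $\|F_k(\zeta_{j+1})\|\le\frac12\|F_k(w)\|$, set $w=\zeta_{j+1}$. In the remaining case, call $\mathrm{Repair}(w,\zeta_{j+1})$. Return to STEP 2.

**Output:** $z_K$.

The initialization is a strongly monotone problem that involves only $g$ and $F(z_0)$. STEP 3 needs no new gradient of $f$. The model $\Psi$ need not be monotone, and test (i) turns any observed failure of strong monotonicity into a repair.

### 4.2 Convergence analysis

**Theorem 4.2** *Suppose that Assumptions 2.1 and 2.2 and Condition 4.1 hold. Then Algorithm 1 evaluates $O(K\log(2K))$ gradients of $f$, and its output satisfies*
$$\|z_K-z^\star\|\le2R,\qquad\|F(z_K)\|\le\frac{21\,\delta R}{K^{1+1/q}}.$$

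The proof uses three lemmas. The first shows that a repair is requested only when $M$ is inaccurate.

**Lemma 4.3** *STEP 3 stops after $O(\ell^2/\lambda_k^2)$ iterations, and its path has length at most $4\|F_k(w)\|/\lambda_k$. Every pair passed to* Repair *has secant error at least $\lambda_k/16$.*

*Proof.* The model is $\ell$-Lipschitz. Whenever (i) fails,
$$\|\Psi(\zeta_{j+1})\|^2\le(1-\alpha\lambda_k+\alpha^2\ell^2)\|\Psi(\zeta_j)\|^2=(1-\alpha\lambda_k/2)\|\Psi(\zeta_j)\|^2.$$
This bounds the number of iterations. It also shows that step $j$, including the final step, has length at most $\alpha(1-\alpha\lambda_k/4)^j\|F_k(w)\|$. Summing gives the length bound.

The secant error of $(z,z')$ equals $\|(F_k-\Psi)(z')-(F_k-\Psi)(z)\|/\|z'-z\|$. In case (i) it exceeds $\lambda_k/2$, because $F_k$ is $\lambda_k$-strongly monotone. In the other case, $(F_k-\Psi)(w)=0$ and
$$\|(F_k-\Psi)(\zeta_{j+1})\|\ge\tfrac14\|F_k(w)\|\ge\tfrac{\lambda_k}{16}\|\zeta_{j+1}-w\|.\qquad∎$$

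The second lemma keeps the algorithm near the conceptual path.

**Lemma 4.4** *All points used by repairs in stage $k$ lie in $\mathcal B_k$, and the stage starts with $\|F_k(w)\|\le20\lambda_kR/k$. When it ends,*
$$\|z_k-p_k\|\le\frac{kR}{K^2},\qquad\|F(z_k)-F(p_k)\|\le\frac{3\lambda_kR}K.\tag{4.3}$$

*Proof.* Let $\hat p_k$ be the zero of $F_k$. Lemma 2.4 gives $\|\hat p_k-p_k\|\le\|z_{k-1}-p_{k-1}\|$ and $\|z_k-\hat p_k\|\le R/K^2$. The first bound in Eq. (4.3) follows by induction. Subtracting Eq. (3.1) from $F_k(z_k)$ gives the second.

For $k\ge2$, the stage starts at $z_{k-1}$, where $F_k(z_{k-1})=F(z_{k-1})+\mu_k(z_{k-1}-z_0)$. Theorem 3.1, Eq. (4.3) and $\lambda_{k-1}\le2\lambda_k$ bound the norm of this vector by $(12+6+1)\lambda_kR/k$.

For $k=1$, the operator used in the initialization is
$$z\mapsto F_1(z)-J(\nabla e(z)-\nabla e(z_0)).$$
It is $\delta$-strongly monotone, and by Eq. (4.1) its value at $z^\star$ has norm at most $2\delta R$. Hence the initial $w$ satisfies $\|w-z^\star\|\le3R$ and $\|w-z_0\|\le4R$. Using Eq. (4.1) again,
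$$\|F_1(w)\|\le5\delta R,\qquad\|F(w)\|\le9\delta R.\tag{4.4}$$

Within a stage, $\|F_k(w)\|$ never increases. Thus $\|w-\hat p_k\|\le20R/k$ and $\|w-p_k\|\le21R/k$. By Lemma 4.3, the points $\zeta_j$ lie within $80R/k$ of $w$. The additional point of a repair lies within $80R/k$ of one of them. The total distance from $p_k$ is at most $181R/k$. ∎

The third lemma shows that every repair makes progress.

**Lemma 4.5** *Each repair in stage $k$ decreases $\|H_k-M\|_q^q$ by at least $(\lambda_k/32)^q$.*

*Proof.* Put $X=H_k-M$, $\eta=\lambda_k/160$ and $E=[s\ s']-H_kU$. By Lemma 4.4, Eq. (4.2) and $\delta/k\le\lambda_k$, both columns of $E$ have norm at most $\eta$. Since $\mathcal T(XU)=X-PXP$, the repair replaces $X$ by
$$X'=PXP-\mathcal T(E).$$
The matrix $\mathcal T(E)$ has rank at most four and is orthogonal to $PXP$ in the Frobenius inner product. It satisfies $\|\mathcal T(E)\|_2^2\le2\|E\|_2^2\le4\eta^2$, and hence $\|\mathcal T(E)\|_1\le4\eta$.

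The vector $s-Mu$ lies in the range of $U$, so Lemma 4.3 gives
$$\|U^\top XU\|\ge\|U^\top Xu\|\ge\|s-Mu\|-\eta\ge9\eta.$$
Deleting off-diagonal blocks does not increase either matrix norm. Therefore $\|PXP\|_q^q\le\|X\|_q^q-(9\eta)^q$. The net decrease is at least $5\eta$ for $q=1$ and at least $77\eta^2$ for $q=2$. In both cases it is at least $(5\eta)^q=(\lambda_k/32)^q$. ∎

**Proof of Theorem 4.2.** Consider the stages $2^j\le k<2^{j+1}$. At their start $M=0$, so $\|H_k-M\|_q\le\delta$ by Eq. (4.1).

By Theorem 3.1, $p_{k+1}\in\mathcal B_k$. Eq. (4.2) then shows that the changes $\|H_{k+1}-H_k\|_q$ over these stages sum to at most $\delta/160$. Consequently $\|H_k-M\|_q$ stays below $2\delta$, and the total increase of its $q$-th power is at most $\delta^q$.

Since $\lambda_k^q=\delta^q/k$, Lemma 4.5 shows that each repair removes at least $2^{-j-11}\delta^q$. These stages therefore contain at most $2^{j+12}$ repairs, and the whole run contains at most $2^{13}K$.

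Every other execution of STEP 4 halves $\|F_k(w)\|$. By Lemma 4.4, this happens at most $\lceil\log_2(20K^2)\rceil$ times per stage. All stages thus terminate, with the stated gradient count. The bounds on $z_K$ follow from Theorem 3.1 and Eq. (4.3). ∎

### 4.3 Finite-sum min-max optimization

Draw $S$ independent indices $i_1,\dots,i_S$, choosing $i$ with probability $L_i/(NL)$, and set
$$g=\frac1S\sum_{j=1}^S\frac{L}{L_{i_j}}f_{i_j}.\tag{4.5}$$
Each reweighted term $(L/L_{i_j})f_{i_j}$ is convex-concave and has mean $f$. Its Hessian is bounded by $L$ and is $(L/R)$-Lipschitz in operator norm. Because the term depends on only two linear forms, the corresponding constants in $\|\cdot\|_1$ and $\|\cdot\|_2$ are at most $2L$ and $2L/R$.

**Theorem 4.6** *Suppose that $f$ has the form in Eq. (1.1) and that Assumptions 2.1 and 2.2 hold. For all $T\ge2$, $S\ge0$ and $\gamma\in(0,\frac12]$, there is a $(T,S)$-algorithm whose output $\hat z$ satisfies, with probability at least $1-\gamma$,*
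$$\max\{\mathrm{GAP}(\hat z),\ R\|F(\hat z)\|\}\le\frac{C\,LR^2\log^2(T/\gamma)}{T^{3/2}\sqrt{T+S}}.$$

**Remark 4.7** The algorithm is explicit and uses only first derivatives of the sampled terms. Since $\|M\|\le3\delta$, each execution of STEP 3 takes $O(K(K+S))$ iterations for the parameters chosen below. Apart from drawing the sample and computing the exact gradients, the work is polynomial in $T$, $S$ and $m+n$, and does not depend on $N$. We have not optimized this cost.

**Lemma 4.8** *Let $g$ be given by Eq. (4.5), and fix a point $p$, a radius $r>0$ and $t\ge1$. Each of the following holds with probability at least $1-\exp(-t^2)$:*
$$\|\nabla^2e(p)\|_2\le\frac{CLt}{\sqrt S},\qquad\sup_{\|h\|\le r}\|\nabla^2e(p+h)-\nabla^2e(p)\|_2\le\frac{CLt}{\sqrt S}\cdot\frac rR.$$

*Proof.* Let $\kappa=2L/R$. Replacing one sample changes the two left-hand sides by at most $4L/S$ and $2\kappa r/S$, respectively. By the bounded differences inequality, it suffices to bound their means. The first mean is at most $2L/\sqrt S$, by independence.

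For the second, write the $j$-th reweighted term as $\tilde\varphi_j(\tilde D_j^\top z)$ with $\tilde D_j=D_{i_j}$. For $\|h\|\le r$ and $\|W\|_2\le1$, define
$$\psi_j(h,W)=\big\langle\nabla^2\tilde\varphi_j(\tilde D_j^\top(p+h))-\nabla^2\tilde\varphi_j(\tilde D_j^\top p),\ \tilde D_j^\top W\tilde D_j\big\rangle.$$
Gaussian symmetrization bounds the second mean by $\frac{\sqrt{2\pi}}S\,\mathbb E\sup_{h,W}\sum_j\xi_j\psi_j(h,W)$, where the $\xi_j$ are independent standard normal variables. We have
$$|\psi_j(h,W)-\psi_j(h',W')|^2\le2\kappa^2\big(\|\tilde D_j^\top(h-h')\|^2+r^2\|\tilde D_j^\top(W-W')\tilde D_j\|_2^2\big).$$
Condition on the sample, and let $\theta_j\in\mathbb R^2$ and $\Theta_j\in\mathbb R^{2\times2}$ have independent standard normal entries. The Sudakov–Fernique inequality bounds the expected supremum by
$$\sqrt2\,\kappa r\,\mathbb E\Big[\Big\|\sum_j\tilde D_j\theta_j\Big\|+\Big\|\sum_j\tilde D_j\Theta_j\tilde D_j^\top\Big\|_2\Big]\le\sqrt2\,\kappa r\,(\sqrt{2S}+2\sqrt S).$$
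This proves the claim. The probabilistic tools used here can be found in Vershynin [2018]. ∎

**Proof of Theorem 4.6.** Suppose first that $S\ge T$. Use Eq. (4.5) with $q=2$ and $\delta=C_0L\sqrt{\log(3K/\gamma)/S}$.

The points $p_k$ are determined by $F$, $z_0$ and $\delta$, so they do not depend on the sample. Apply the second bound of Lemma 4.8 at each $p_k$ with $r=200R/k$. Apply both bounds at $z_0$ with $r=4R$. For a large absolute constant $C_0$, a union bound over these $K+2$ events gives Condition 4.1 with probability at least $1-\gamma$.

If $S<T$, take $g=0$, $q=1$ and $\delta=64000L$. In nuclear norm, $\nabla^2f$ is bounded by $2L$ and is $(2L/R)$-Lipschitz. Condition 4.1 therefore holds deterministically.

In both cases, Theorem 4.2 allows $K\ge cT/\log T$ once $T$ exceeds an absolute constant, and the result follows from Eq. (2.1). For smaller $T$, take $K=1$ and return the initial point $w$. This costs one gradient, and Eq. (4.4) gives the claim. ∎

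## 5 Lower Bound and Optimality

We now show that Theorem 4.6 is optimal up to its logarithmic factor, and that it depends on the structure of Eq. (1.1).

**Theorem 5.1** *Let $L,R>0$, $T\ge1$ and $0\le S\le2^T$. For every $(T,S)$-algorithm there is a quadratic problem of the form in Eq. (1.1), with $m=n=O(T)$, that satisfies Assumptions 2.1 and 2.2 with all $L_i=L$ and on which, with probability at least $c$,*
$$\min\{\mathrm{GAP}(\hat z),\ R\|F(\hat z)\|\}\ge\frac{c\,LR^2}{T^{3/2}\sqrt{T+S}}.$$
*If the terms may be arbitrary convex-concave quadratics with $\|\nabla^2f_i\|\le L$, and inspection reveals the whole term, then the right-hand side can be replaced by $cLR^2/(T\sqrt{S+1})$.*

**Remark 5.2** No linear span assumption is made. The hard problems are strongly convex-concave, so their saddle points are unique.

We call a vector or matrix *standard* if its entries are independent $\mathcal N(0,1)$ variables. The first lemma shows that a known shift of moderate norm cannot keep a standard matrix away from singularity.

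**Lemma 5.3** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $r$ be sufficiently large, let $G\in\mathbb R^{r\times r}$ be standard, and let $Z$ be fixed with $\|Z\|\le\zeta:=\sqrt r/32$. Then*
$$\mathbb P\big(\sigma_{\min}(Z+G)\le t/\sqrt r\big)\ge c_0t\qquad\text{for all }t\in(0,1].$$

*Proof.* We use two elementary estimates. First, if $\xi$ is a standard vector, then for any fixed $v$ and $Q\neq0$,
$$\mathbb E\|v+Q\xi\|^{-1/2}\le2\|Q\|_2^{-1/2}.\tag{5.1}$$
Indeed, Anderson's inequality reduces this to $v=0$. Then $\|Q\xi\|^2/\|Q\|_2^2$ is a convex combination of squared standard normal variables. Jensen's inequality and $\mathbb E|\mathcal N(0,1)|^{-1/2}<2$ finish the argument.

Second, suppose a matrix $B$ has $j$-th row $\xi^\top$, and its other rows form a matrix $M$ of full column rank. Then
$$\mathrm{dist}(e_j,\mathrm{range}\,B)\le\|(M^\top M)^{-1/2}\xi\|^{-1},\tag{5.2}$$
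where $e_j$ is the $j$-th coordinate vector. To see this, apply $B$ to $(M^\top M)^{-1}\xi/(\xi^\top(M^\top M)^{-1}\xi)$.

*Rectangular matrices.* Let $u_k$ be the supremum of $\mathbb E\|B^+\|_2^{-1/2}$ over $(k+1)\times k$ matrices $B$ that are the sum of a standard matrix and a fixed shift of norm at most $\zeta$. By rotation invariance, we may take the shift to be diagonal.

Let $d_j$ be the distance from column $j$ of $B$ to the span of the other columns. The negative second moment identity $\|B^+\|_2^2=\sum_jd_j^{-2}$ [Tao and Vu, 2010] and Jensen's inequality give
$$\|B^+\|_2^{-1/2}\le k^{-1/4}\cdot\frac1k\sum_jd_j^{1/2}.$$
Let $P_j$ project onto the two-dimensional orthogonal complement of that span. Then $d_j\le\|P_jg_j\|+\zeta\|P_je_j\|$, where $g_j$ is the random part of column $j$ and is independent of $P_j$.

After column $j$ is deleted, row $j$ is standard. The other rows form an independent shifted $k\times(k-1)$ matrix. Eqs. (5.1) and (5.2) therefore give $\mathbb E\|P_je_j\|^{1/2}\le\min\{1,2u_{k-1}\}$. For $k\ge r/4$ we have $(\zeta/\sqrt k)^{1/2}\le1/4$, and so
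$$u_k\le2k^{-1/4}+\tfrac14\min\{1,2u_{k-1}\}.$$
Iterating from $k=\lceil r/4\rceil$ yields $u_{r-2},u_{r-1}\le Cr^{-1/4}$.

*The square matrix.* Take $Z$ diagonal and write $Z+G=[b\ \ B]$, where $b=Z_{11}e_1+g_1$. Let $\nu$ be a unit normal to the range of $B$, and set $x=(1,-B^+b)$. Then
$$\sigma_{\min}(Z+G)\le\frac{|Z_{11}\nu_1+\langle\nu,g_1\rangle|}{\|x\|}.$$
Eq. (5.1) gives $\mathbb E\|x\|^{-1/2}\le2u_{r-1}$.

Next apply Eq. (5.2) to the first row of $B$. Deleting a column of the remaining square matrix can only decrease the Frobenius norm of its pseudoinverse, by the negative second moment identity. Hence $\mathbb E|\nu_1|^{1/2}\le2u_{r-2}$.

By Markov's inequality, with probability at least $1/2$ we have both $\|x\|\ge\sqrt r/C$ and $|Z_{11}\nu_1|\le C$. Since $B^+\nu=0$, the variable $\langle\nu,g_1\rangle$ is standard normal and independent of $(B,x)$. Given the preceding event, the numerator is therefore at most $t/C$ with probability at least $ct$. ∎

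The next lemma shows that this property survives adaptive queries.

**Lemma 5.4** *Let $d$ be a sufficiently large multiple of $4$, and let $A=A_0+G$ with $G\in\mathbb R^{d\times d}$ standard. Suppose an algorithm is given $A_0$ and other side information, all independent of $G$. It adaptively computes at most $d/4$ products with $A$ and at most $d/4$ with $A^\top$. On the event $\|A_0\|\le\sqrt{d/2}/32$,*
$$\mathbb P\big(\sigma_{\min}(A)\le t/\sqrt d\ \big|\ \text{all observations}\big)\ge c_0t/\sqrt2\qquad\text{for }t\in(0,1].$$

*Proof.* After adding queries if necessary, the right and left queries span subspaces $\mathcal V$ and $\mathcal U$ of dimension $d/4$. Conditionally on the observations, the block of $G$ from $\mathcal V^\perp$ to $\mathcal U^\perp$ is standard. This follows by induction: in bases determined by the past, each query exposes at most one row or column of the remaining block.

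Almost surely, $A$ is invertible. The subspace $\mathcal K=\{x:Ax\in\mathcal U^\perp\}$ is known and has dimension $3d/4$. Choose $\mathcal X\subseteq\mathcal K\cap\mathcal V^\perp$ of dimension $d/2$, and let $\mathcal X'$ be its orthogonal complement in $\mathcal K$.

Now reveal $A$ on $\mathcal X^\perp$, and let $\mathcal Y$ be the orthogonal complement of $A\mathcal X'$ in $\mathcal U^\perp$. Then $\dim\mathcal Y=d/2$. The block $P_{\mathcal Y}A|_{\mathcal X}$ is conditionally a standard matrix plus a known shift of norm at most $\|A_0\|$.

For each $x\in\mathcal X$ there is $x'\in\mathcal X'$ with $A(x+x')=P_{\mathcal Y}Ax$, and $\|x+x'\|\ge\|x\|$. Thus $\sigma_{\min}(A)\le\sigma_{\min}(P_{\mathcal Y}A|_{\mathcal X})$. Apply Lemma 5.3 with $r=d/2$. ∎

**Proof of Theorem 5.1.** By rescaling the function and its argument, it suffices to treat one pair $(L,R)$, which we choose below. We take $z_0=0$.

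*The random problem.* Let $d=8(T+d_0)$, where $d_0$ is a large absolute integer. Set
$$s_0=\max\{1,\lceil8S/d\rceil\},\quad s_1=2^{15}s_0,\quad\kappa=c_0/40,\quad t=\kappa/60,\quad\mu=t/\sqrt d.$$
Draw independent standard vectors $v$ and $w_{jl}$ in $\mathbb R^d$, for $j\le d$ and $l\le s_0+s_1$. Define
$$A=s_1^{-1/2}\sum_{j,l}w_{jl}e_j^\top,\qquad f(x,y)=y^\top(Ax-v)+\frac\mu2\big(\|x\|^2-\|y\|^2\big).$$
This has the form in Eq. (1.1) with $N=2d(s_0+s_1)$. Each pair $(j,l)$ contributes the two terms
$$Ns_1^{-1/2}\,x_j\,\langle w_{jl},y\rangle\qquad\text{and}\qquad2d\Big(\frac\mu2(x_j^2-y_j^2)-v_jy_j\Big).$$
If every $\|w_{jl}\|\le3\sqrt d$, then Assumption 2.2 holds with
$$L_i=L:=3N\sqrt{d/s_1}\le Cd\sqrt{d+S}.\tag{5.3}$$
This event fails with probability at most $N\exp(-2d)$. Since $S\le2^T$, that probability tends to zero as $d_0\to\infty$, uniformly in $T$ and $S$.

*Reduction to matrix-vector products.* The uninspected vectors of each column are exchangeable given the observations. We may therefore assume that the algorithm inspects each column in the order $l=1,2,\dots$

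Write $A=A_0+G$, where $A_0$ collects the indices $l\le s_0$. Then $G$ is standard. The entries of $A_0$ have variance $2^{-15}$, so $\|A_0\|\le\sqrt{d/2}/32$ with probability at least $1-\exp(-2d)$.

Give the algorithm $v$ and all $w_{jl}$ with $l\le s_0$. For each $j$, also give it the deviations of the remaining $w_{jl}$ from their average. All this information is independent of $G$. With it, the single product $Ae_j$ reveals every term of column $j$, and at most $S/s_0\le d/8$ columns require this product. Each gradient requires one product with $A$ and one with $A^\top$, and $T\le d/8$. Thus Lemma 5.4 applies.

*The size of the solution.* Solving the optimality conditions gives
$$\|z^\star\|^2=v^\top(AA^\top+\mu^2I)^{-1}v\le\|A^{-1}v\|^2.$$
The entries of $A$ are independent centered normal variables with a common variance $\sigma^2\ge1$. By rotation invariance, $\|A^{-1}v\|$ has the law of $\|v\|/(\sigma|\xi|)$, where $\xi$ is an independent standard normal variable. Hence, for all $a>0$,
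$$\mathbb P(\|z^\star\|>a\sqrt d)\le\mathbb P(\|A^{-1}v\|>a\sqrt d)\le1/a.\tag{5.4}$$

Let $\chi$ be the component of $v$ along a left singular vector for $\sigma_{\min}(A)$. It is standard normal and independent of $A$. Following Sankar et al. [2006], we combine $\|A^{-1}v\|\ge|\chi|/\sigma_{\min}(A)$ with $\mathbb P(|\chi|>\frac12)>\frac12$. Eq. (5.4) then gives $\mathbb P(\sigma_{\min}(A)\le\mu)\le4t$, and so
$$\mathbb P(\sigma_{\min}(A)\le\mu,\ |\chi|<\kappa)\le4\kappa t=c_0t/10.\tag{5.5}$$
On the other hand, if $\sigma_{\min}(A)\le\mu$ and $|\chi|\ge\kappa$, then $\|z^\star\|\ge\kappa/(2\mu)=30\sqrt d$.

*The error of the algorithm.* Let $\mathcal E=\{\|\hat z\|\le20\sqrt d\}$. This event is determined by the observations, which include the algorithm's own randomness. There are two cases.

- If $\mathbb P(\mathcal E)\le1/2$, Eq. (5.4) shows that $\|\hat z\|>20\sqrt d$ and $\|z^\star\|\le10\sqrt d$ hold together with probability at least $2/5$.
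- If $\mathbb P(\mathcal E)>1/2$, then $\mathcal E$ and the bound on $\|A_0\|$ hold together with probability at least $1/3$. Lemma 5.4 gives $\mathbb P(\mathcal E,\ \sigma_{\min}(A)\le\mu)\ge c_0t/5$. By Eq. (5.5), $\mathcal E$ and $\|z^\star\|\ge30\sqrt d$ hold together with probability at least $c_0t/10$.

In either case, $\|\hat z-z^\star\|\ge10\sqrt d$ with probability at least $c_1:=c_0t/10$.

Set $R=4\sqrt d/c_1$. By Eq. (5.4), and for large $d_0$, the problem violates Assumption 2.1 or 2.2 with probability at most $c_1/2$. Averaging over the random problem, we find an admissible problem on which $\|\hat z-z^\star\|\ge cR$ with probability at least $c_1/2$.

For these problems,
$$\mathrm{GAP}(\hat z)=\frac\mu2\|\hat z-z^\star\|^2,\qquad\|F(\hat z)\|\ge\mu\|\hat z-z^\star\|.$$
Eq. (5.3) gives $\mu\ge cL\,T^{-3/2}(T+S)^{-1/2}$, which proves the first statement.

*Unstructured terms.* Take $s_0=S+1$, $s_1=2^{15}s_0$ and $N=s_0+s_1$. With independent standard matrices $W_l\in\mathbb R^{d\times d}$, use the terms
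$$f_l(x,y)=Ns_1^{-1/2}y^\top W_lx-v^\top y+\frac\mu2(\|x\|^2-\|y\|^2).$$
Except with probability $N\exp(-2d)$, every $\|W_l\|\le4\sqrt d$, so we may take $L=C\sqrt{d(S+1)}$. By exchangeability, we may assume that only terms with $l\le s_0$ are inspected. These form $A_0$, and the others form $G$. The rest of the proof is unchanged, and now $\mu\ge cL/(T\sqrt{S+1})$. ∎

## 6 Conclusions

For generalized linear convex-concave sums with bounded and Lipschitz Hessians, the best dimension-free gap attainable with $T$ gradients and $S\le2^T$ reusable terms is $LR^2T^{-3/2}(T+S)^{-1/2}$, up to logarithms. The gain over operator-norm guarantees comes from using exact gradients to correct the sampled Hessian, and it is unavailable for unstructured terms.

Three questions remain open. The first is whether the logarithmic factors can be removed. The second is the sharp dependence on the Hessian bounds and their Lipschitz constants separately, since our parameter $L$ combines them. The third is the optimal trade-off when every evaluation of a sampled term is charged. Our lower bound applies to that model, but our upper bound does not.

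## References

- A. Agafonov, P. Ostroukhov, R. Mozhaev, K. Yakovlev, E. Gorbunov, M. Takáč, A. Gasnikov and D. Kamzolov. Exploring Jacobian inexactness in second-order methods for variational inequalities. arXiv:2405.15990, 2024.
- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.
- A. Beznosikov, G. Scutari, A. Rogozin and A. Gasnikov. Distributed saddle-point problems under data similarity. *NeurIPS*, 2021.
- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- C. G. Broyden, J. E. Dennis and J. J. Moré. On the local and superlinear convergence of quasi-Newton methods. *J. Inst. Math. Appl.*, 1973.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 1967.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
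- R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. Preprint, 2024.
- R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.
- Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li and Z. Lin. Near-optimal higher-order oracle complexity for convex–concave minimax optimization. arXiv:2609.28246, 2026.
- T. Lin, P. Mertikopoulos and M. I. Jordan. Explicit second-order min-max optimization: Practical algorithms and complexity analysis. arXiv:2210.12860, 2022; revised 2026.
- Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
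- S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*, 2017.
- A. Sankar, D. A. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 2006.
- R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.
- T. Tao and V. Vu. Random matrices: Universality of ESDs and the circular law. With an appendix by M. Krishnapur. *Ann. Probab.*, 2010.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
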